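\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}

\title{How to Average Two Campaigns: Unique Optimal Controls for SIS and Short-Deadline SIR Information Epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kandhway and Kuri modeled an information campaign as a controlled SIS or SIR epidemic with a bounded, time varying spreading rate, bounded controls and quadratic control cost. They showed that an optimal control exists, and that it is unique if the deadline is small enough. We give short, self-contained proofs of these theorems. For uniqueness, we show that the average of two different optimal campaigns would cost strictly less than either. The argument uses only the state equations, written for the logarithm of the susceptible fraction. It needs no maximum principle, no estimate on adjoint variables and no derivative with respect to the control. In the SIS model it gives uniqueness for every deadline. In the SIR model it gives uniqueness for deadlines below an explicit threshold, and an example with two optimal controls shows that some restriction is necessary there.
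\end{abstract}

\end{frontmatter}

\section{Introduction}

A campaigner who wants a message to reach many people by a fixed date must decide when to spend her resources. Kandhway and Kuri \cite{kk2014} posed this as an optimal control problem for two epidemic models. In the Susceptible-Infected-Susceptible (SIS) model she pays to recruit spreaders. In the Susceptible-Infected-Recovered (SIR) model she can also pay to raise the spreading rate. The main theorems of \cite{kk2014} state, for each model, that an optimal control exists, and that for a sufficiently small deadline $T$ the optimal control and its state and adjoint trajectories are unique.

In this paper we prove these theorems by averaging. Replacing two campaigns by their midpoint saves a definite amount of quadratic cost, so it is enough to show that the midpoint loses less than this amount in audience. In the SIS model it loses nothing. In the SIR model it loses at most a constant times $T$ times the saving.

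\textbf{\emph{Related Work:}} The uniqueness proofs in \cite{kk2014} follow Fister, Lenhart and McNally \cite{fister1998}. Pontryagin's Maximum Principle yields a boundary value problem for the states and adjoints, and two of its solutions are compared through exponentially weighted integral estimates. Freddi \cite{freddi2022} extends this method to a large family of compartmental models, and observes that it cannot be iterated to reach longer deadlines. A shorter folklore variant compares the two solutions in the supremum norm. It still requires the maximum principle, a bound on the adjoints and a Lipschitz estimate for the coupled system. Related smallness conditions give convergence of the forward-backward sweep \cite{mcasey2012} and uniqueness for SI epidemics on networks \cite{kk2016}.

Convexity of the cost in the control is also a known route to uniqueness. Wang and Yong \cite{wang2013} obtain it for unconstrained control-affine problems, under suitable conditions, by computing the Hessian through the adjoint equation and its linearization. Colaneri et al.\ \cite{colaneri2014} prove it for a class of positive bilinear systems. Rantzer and Bernhardsson \cite{rantzer2014} show that the trajectories of a monotone system with convex right hand side are convex in the input, and use logarithmic coordinates to produce such systems. Our SIS argument is a scalar instance of their principle; what we add is the observation that the SIS campaign has this form. Estimating second differences of trajectories, as we do for the SIR model, is a standard device in the theory of semiconcave value functions \cite{cannarsa2004}. Our existence proof is the classical direct method, used also in \cite{freddi2022,wang2013}.

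\textbf{\emph{The main simplification}} is that there is no forward-backward system to estimate. The SIS proof is one scalar differential inequality, and the SIR proof is two supremum norm bounds on one scalar integral equation. Both are given in full, and neither rests on a theorem of optimal control.

\textbf{\emph{The contributions of this paper are these:}}
\begin{enumerate}[(i)]
\item A short proof of uniqueness for the SIS problem that holds for every deadline (Theorem \ref{thm:SISunique}).
\item A short proof of uniqueness for the SIR problem when $T$ is below an explicit threshold, which does not depend on the recovery rate, the initial condition or the bound on direct recruitment (Theorem \ref{thm:SIRunique}).
\item Two complements, which are not needed for (i) and (ii). Under the same hypotheses the optimality systems have exactly one solution (Theorem \ref{thm:system}). Without a restriction on $T$, the SIR problem can have two optimal controls (Theorem \ref{thm:example}).
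\end{enumerate}

Sections \ref{sec:SISmodel} and \ref{sec:SIRmodel} state the two problems. Sections \ref{sec:SIS} and \ref{sec:SIR} prove existence and uniqueness, with the theorems numbered as in \cite{kk2014}. Section \ref{sec:results} gives the complements and Section \ref{sec:conclusion} concludes.

\section{System Model and Problem Formulation: SIS Epidemic}
\label{sec:SISmodel}

Throughout the paper, the deadline $T$ and the cost weights $b,c$ are positive, the recovery rate is $\gamma\ge0$, and the spreading rate is a measurable function with $0\le\beta(t)\le\beta_{max}$. The initial infected fraction is $i_0\in[0,1]$. Differential equations hold almost everywhere (a.e.), and controls that agree a.e.\ are identified. We write $\|\cdot\|$ for the supremum norm on $[0,T]$.

\begin{definition}
The set $U$ of admissible recruitment controls consists of the measurable functions $u:[0,T]\to[0,u_{max}]$.
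\end{definition}

Let $s$ and $i=1-s$ be the susceptible and infected fractions. The SIS problem is
\begin{align}
\min_{u\in U}\ \ J(u)&=-1+s(T)+Q(u),\qquad Q(u)=\int_0^T bu^2\,dt, \label{eq:SISprob}\\
\text{subject to}\ \ \dot s&=-\beta si+\gamma i-us,\qquad s(0)=1-i_0. \label{eq:SISstate}
\end{align}

The constraints $s,i\ge0$ of \cite{kk2014} hold automatically. Indeed, the right hand side of (\ref{eq:SISstate}) is locally Lipschitz in $s$, so there is a unique local solution. It satisfies
\[
\dot s=\gamma-(\beta i+\gamma+u)s,\qquad \dot i=u+(\beta s-\gamma-u)i .
\]
By variation of constants, $s,i\ge0$, and $s>0$ if $i_0<1$. In particular the solution is bounded and exists on $[0,T]$.

\section{System Model and Problem Formulation: SIR Epidemic}
\label{sec:SIRmodel}

The SIR model has a recovered fraction $r$, a recruitment control $u_1$ and a word-of-mouth control $u_2$.

\begin{definition}
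For $j=1,2$, the set $U_j$ consists of the measurable functions $u_j:[0,T]\to[0,u_{jmax}]$.
\end{definition}

Write $u=(u_1,u_2)$, $k=\beta+u_2$ and $i=1-s-r$. The SIR problem is
\begin{align}
\min_{u\in U_1\times U_2}\ \ J(u)&=-1+s(T)+Q(u),\qquad Q(u)=\int_0^T (bu_1^2+cu_2^2)\,dt, \label{eq:SIRprob}\\
\text{subject to}\ \ \dot s&=-(ki+u_1)s,\qquad \dot r=\gamma i,\qquad s(0)=1-i_0,\quad r(0)=0. \label{eq:SIRstate}
\end{align}
The first equation gives $s\ge0$, with $s>0$ if $i_0<1$ and $s\equiv0$ if $i_0=1$. Next, $\dot i=u_1s+(ks-\gamma)i$ gives $i\ge0$, and hence $r\ge0$. So again every admissible control has a unique trajectory on $[0,T]$, with all fractions in $[0,1]$.

\section{Analysis of the Controlled SIS Epidemic}
\label{sec:SIS}

\subsection{Existence of a Solution}

\begin{thm}
\label{thm:SISexist}
For every $T>0$, problem (\ref{eq:SISprob}) has an optimal control.
\end{thm}
\begin{proof}
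The dynamics have the form $\dot X=G(X)a(t)$, where $X=(s,i)$, $a=(\beta,\gamma,u)$ and $G$ is a matrix of polynomials. Take a minimizing sequence $u^n$, with rates $a^n$ and trajectories $X^n$. The admissible set is bounded, closed and convex in $L^2$, and the $X^n$ are uniformly bounded and uniformly Lipschitz. So, along a subsequence, $u^n$ converges weakly to an admissible $u$ and $X^n$ converges uniformly to some $X$. Passing to the limit in $X^n(t)=X(0)+\int_0^tG(X^n)a^n\,d\tau$ shows that $X$ is the trajectory of $u$. Since $Q$ is weakly lower semicontinuous, $J(u)\le\lim J(u^n)$.
\end{proof}

\subsection{Adjoint Equation of the SIS Problem}

As in \cite{kk2014}, the Hamiltonian is $H=-bu^2+\lambda\,[(\beta i+u)(1-i)-\gamma i]$. The adjoint trajectory of a control $u$ is the solution of
\begin{equation}
\dot\lambda=-\partial H/\partial i=(2\beta i-\beta+\gamma+u)\lambda,\qquad\lambda(T)=1. \label{eq:SISadj}
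\end{equation}
This equation is linear with bounded coefficients. Thus a control determines both its state and its adjoint, and only the uniqueness of the control needs proof.

\subsection{Uniqueness of the Solution to the SIS Problem}

The following notation serves for both models. Let $u^+,u^-$ be admissible controls. Their midpoint $u^0=(u^++u^-)/2$ is admissible too. If a quantity $p$ takes the values $p^+,p^-,p^0$ under these three controls, put
\[
\bar p=\frac{p^++p^-}{2},\qquad \Delta p=\frac{p^+-p^-}{2},\qquad Dp=p^0-\bar p .
\]
Thus $p^\pm=\bar p\pm\Delta p$ and $Du=0$. The parallelogram law gives $DQ=-Q(\Delta u)$, so
\begin{equation}
DJ=Ds(T)-Q(\Delta u). \label{eq:DJ}
\end{equation}
If $u^+$ and $u^-$ are both optimal, then $DJ\ge0$. Hence uniqueness follows once we show that $Ds(T)<Q(\Delta u)$ whenever $u^+\neq u^-$.

\begin{thm}
\label{thm:SISunique}
For every $T>0$, the optimal control of problem (\ref{eq:SISprob}) is unique, and so are its state and adjoint trajectories.
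\end{thm}
\begin{proof}
By (\ref{eq:DJ}) it suffices to show that $Ds(T)\le0$ for all admissible $u^\pm$. Suppose $i_0<1$ and put $x=\log s$. Dividing (\ref{eq:SISstate}) by $s$ gives
\[
\dot x=F(t,x)-u,\qquad F(t,x)=\beta(t)(e^{x}-1)+\gamma(e^{-x}-1).
\]
The function $F$ is convex in $x$, and $Du=0$. Therefore
\[
\frac{d}{dt}Dx=F(t,x^0)-\frac{F(t,x^+)+F(t,x^-)}{2}\ \le\ F(t,x^0)-F(t,\bar x)=q(t)\,Dx ,
\]
where the difference quotient $q$ (taken as $0$ where $Dx=0$) is bounded. So $e^{-\int_0^tq}\,Dx$ is nonincreasing. It starts at $0$, hence $Dx\le0$, that is,
\[
s^0\le\sqrt{s^+s^-}\le\bar s .
\]
This inequality extends to $i_0=1$ by continuous dependence on the initial value.
\end{proof}

\section{Analysis of the Controlled SIR Epidemic}
\label{sec:SIR}

\subsection{Existence of a Solution}

\begin{thm}
\label{thm:SIRexist}
For every $T>0$, problem (\ref{eq:SIRprob}) has an optimal control.
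\end{thm}
\begin{proof}
The proof of Theorem \ref{thm:SISexist} applies word for word with $X=(s,i,r)$ and $a=(\beta+u_2,\gamma,u_1)$.
\end{proof}

\subsection{Adjoint Equations of the SIR Problem}

The Hamiltonian is $H=-bu_1^2-cu_2^2-\lambda_s(ki+u_1)s+\lambda_r\gamma i$, with $i=1-s-r$. The adjoint trajectories of a control solve\footnote{The arXiv version of \cite{kk2014} prints the opposite sign for the $u_2$ term of $\dot\lambda_r$, and $1-2s-r$ for $1-s-r$ in the formula for the maximizing $u_2$. We use the expressions that follow from $H$. Theorem \ref{thm:SIRunique} holds with either sign, since it uses only that the adjoint equations are linear.}
\begin{equation}
\dot\lambda_s=\big(k(i-s)+u_1\big)\lambda_s+\gamma\lambda_r,\qquad
\dot\lambda_r=-ks\lambda_s+\gamma\lambda_r,\qquad \lambda_s(T)=-1,\quad\lambda_r(T)=0. \label{eq:SIRadj}
\end{equation}
These are again linear, so the control determines the states and the adjoints.

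\subsection{Uniqueness of the Solution to the SIR Problem}

\begin{thm}
\label{thm:SIRunique}
Suppose that the deadline satisfies
\begin{equation}
(\beta_{max}+u_{2max})\,T\le\frac14\qquad\text{and}\qquad 12\Big(\frac1b+\frac1c\Big)T<1 . \label{eq:small}
\end{equation}
Then the optimal control of problem (\ref{eq:SIRprob}) is unique, and so are its state and adjoint trajectories.
\end{thm}
\begin{proof}
Let $u^\pm$ be admissible and put $\eta=\int_0^T(|\Delta u_1|+|\Delta u_2|)\,dt$. We show that $\|Ds\|\le12\eta^2$. If $i_0=1$ then $s\equiv0$ and this is trivial. Otherwise put $x=\log s\le0$ and integrate (\ref{eq:SIRstate}):
\[
x(t)=x(0)-\int_0^t(u_1+ki)\,d\tau,\qquad
i(t)=1-s(t)-\int_0^t\gamma e^{-\gamma(t-\tau)}\big(1-s(\tau)\big)\,d\tau .
\]
The kernel in the second formula has integral at most $1$, so
\begin{equation}
\|\Delta i\|\le2\|\Delta s\|,\qquad\|Di\|\le2\|Ds\|. \label{eq:i}
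\end{equation}
The first two derivatives of the exponential are at most $1$ on $(-\infty,0]$. Hence, by Taylor's formula at $\bar x$,
\begin{equation}
|\Delta s|\le|\Delta x|,\qquad |Ds|\le|e^{x^0}-e^{\bar x}|+|e^{\bar x}-\bar s|\le|Dx|+\tfrac12(\Delta x)^2 . \label{eq:s}
\end{equation}
Expanding $k^\pm i^\pm=(k^0\pm\Delta u_2)(\bar i\pm\Delta i)$ in the formula for $x$ gives
\begin{equation}
\Delta x(t)=-\int_0^t\big(k^0\Delta i+\Delta u_1+\bar i\,\Delta u_2\big)\,d\tau,\qquad
Dx(t)=-\int_0^t\big(k^0Di-\Delta u_2\,\Delta i\big)\,d\tau . \label{eq:x}
\end{equation}
Now $\int_0^Tk^0\,dt\le\frac14$ by (\ref{eq:small}), and $0\le\bar i\le1$. The first relations in (\ref{eq:i})--(\ref{eq:x}) give
\[
\|\Delta x\|\le\tfrac12\|\Delta x\|+\eta,\qquad\text{so}\qquad\|\Delta x\|\le2\eta\quad\text{and}\quad\|\Delta i\|\le4\eta .
\]
The second relations then give
\[
\|Ds\|\le\big(\tfrac12\|Ds\|+4\eta^2\big)+2\eta^2,\qquad\text{so}\qquad\|Ds\|\le12\eta^2 .
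\]
By the Cauchy--Schwarz inequality, $\eta^2\le(1/b+1/c)\,T\,Q(\Delta u)$. Thus (\ref{eq:small}) yields $Ds(T)<Q(\Delta u)$ whenever $u^+\ne u^-$, and (\ref{eq:DJ}) finishes the proof.
\end{proof}

\section{Results}
\label{sec:results}

The theorems of \cite{kk2014} are now proved. This section records two further facts.

\subsection{Solutions of the Optimality System}

The \emph{optimality system} consists of the state equations, the adjoint equations, and the condition that $u(t)$ maximizes $H$ over the allowed control values for a.e.\ $t$. The appendices of \cite{kk2014} compare two solutions of this system, and the numerical method there solves it. The midpoint inequality gives uniqueness in this sense as well.

\begin{thm}
\label{thm:system}
For the SIS problem with any $T>0$, and for the SIR problem under (\ref{eq:small}), the optimality system has exactly one solution, namely the optimal control with its state and adjoint trajectories.
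\end{thm}
\begin{proof}
See \ref{app:system}.
\end{proof}

\subsection{Two Optimal SIR Campaigns}

In contrast with the SIS case, the restriction on the deadline cannot simply be dropped from Theorem \ref{thm:SIRunique}. When there are few seeds, a cheap campaign that stays small can tie with an expensive one that takes off.

\begin{thm}
\label{thm:example}
Let $T=5$, $b=u_{2max}=1$, $i_0=1/(1+e^4)$ and $\beta(t)\equiv\gamma=u_{1max}=\varepsilon$. For every sufficiently small $\varepsilon>0$ there is a $c\in(0,1)$ for which problem (\ref{eq:SIRprob}) has at least two optimal controls.
\end{thm}
\begin{proof}
See \ref{app:example}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Comparing two campaigns with their average proves both uniqueness theorems of Kandhway and Kuri from the state equations alone. In the SIS model the susceptible fraction is log-convex in the control, so uniqueness holds for every deadline. In the SIR model it holds under (\ref{eq:small}) and can fail for longer deadlines. We have not optimized the constants in (\ref{eq:small}), and they do not cover the SIR simulations with $T=5$ in \cite{kk2014}. Determining the exact range of uniqueness for the SIR model is left for future work.

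\appendix

\section{Proof for Theorem \ref{thm:system} (Solutions of the Optimality System)}
\label{app:system}

The proofs of Theorems \ref{thm:SISunique} and \ref{thm:SIRunique} show that $DJ\le0$ for every pair of admissible controls. As $J$ is also continuous along segments, it is convex.

Write the state equations as $\dot Y=f(t,Y,u)$, with $Y=i$ or $Y=(s,r)$. Let $u,v$ be admissible, put $h=v-u$, and let $\lambda$ be the adjoint of $u$. Solutions of differential equations depend differentiably on parameters, and the derivative $\xi$ of the trajectory of $u+\theta h$ at $\theta=0$ solves $\dot\xi=f_Y\xi+f_uh$, $\xi(0)=0$. By (\ref{eq:SISadj}) or (\ref{eq:SIRadj}), $\frac{d}{dt}(\lambda\cdot\xi)=\lambda\cdot f_uh$, and $-\lambda(T)\cdot\xi(T)$ is the derivative of $s(T)$. Hence
\[
\frac{d}{d\theta}J(u+\theta h)\Big|_{\theta=0^+}=-\int_0^TH_u\cdot(v-u)\,dt .
\]
By convexity, $u$ is optimal if and only if this is nonnegative for all admissible $v$. Since $v$ can be chosen pointwise, this means that for a.e.\ $t$ we have $H_u\cdot(w-u(t))\le0$ for all allowed control values $w$. As $H$ is concave in the control, that is exactly the maximizing condition. So the solutions of the optimality system correspond to the optimal controls, of which there is exactly one. \qed

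\section{Proof for Theorem \ref{thm:example} (Two Optimal SIR Campaigns)}
\label{app:example}

Put $z=\int_0^5u_2\,dt\in[0,5]$. For $\varepsilon\ge0$ and $c\in[0,1]$, let $A_\varepsilon(c)$, $B_\varepsilon(c)$ and $M_\varepsilon(c)$ be the minima of $J$ under the extra constraints $z\le4$, $z\ge4$ and $z=4$, respectively. These constraints are weakly closed, so the minima are attained by the proof of Theorem \ref{thm:SIRexist}. They are Lipschitz in $c$. By Gronwall's inequality, replacing $\varepsilon$ and $u_1$ by $0$ changes $J$ by $O(\varepsilon)$, uniformly in $u$ and $c$. So $A_\varepsilon,B_\varepsilon,M_\varepsilon$ converge uniformly to $A_0,B_0,M_0$ as $\varepsilon\to0$.

For $\varepsilon=0$ we have $r=0$ and $\dot i=u_2\,i(1-i)$. Thus $i(5)=\sigma(z-4)$, where $\sigma(y)=1/(1+e^{-y})$. For given $z$ a constant $u_2$ is cheapest, and its total cost is
\[
g_c(z)=cz^2/5-\sigma(z-4).
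\]
The point $z=4$ never minimizes $g_c$ on $[0,5]$: the equation $g_c'(4)=0$ forces $c=5/32$, and then $g_c(4)=0>g_c(0)$. Also $g_0$ is strictly decreasing, while $g_1(0)<0$ and $g_1>0$ on $[4,5]$. Therefore the strict inequalities
\[
\min\{A_\varepsilon,B_\varepsilon\}<M_\varepsilon\ \text{ on }[0,1],\qquad B_\varepsilon(0)<A_\varepsilon(0),\qquad A_\varepsilon(1)<B_\varepsilon(1)
\]
hold for $\varepsilon=0$. By uniform convergence they hold for all small $\varepsilon>0$. The intermediate value theorem now gives $c\in(0,1)$ with $A_\varepsilon(c)=B_\varepsilon(c)<M_\varepsilon(c)$. For this $c$ there is an optimal control with $z<4$ and another with $z>4$. \qed

\end{document}
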